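# Conformal Classification with Marginal Coverage under an Unknown Label Contamination Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise-adaptive conformal methods use data with contaminated labels to calibrate prediction sets for the clean label. The guarantee of Bortolotti et al. (2025) requires the $K\times K$ transition matrix $T$ to be known and invertible, and it bounds the excess coverage by $\mathcal O(\|T^{-1}\|_1\sqrt{\log K/n})$. We replace knowledge of $T$ with $m_l$ audited labels from each class $l$, which may be collected under an arbitrary covariate shift. Our method has finite-sample marginal coverage for every $T$, including singular matrices. If $T$ is invertible, a polylogarithmic number of audited labels per class gives calibration error $\mathcal O(\|T^{-1}\|_1(1/n+\sum_l\rho_l^2/m_l)^{1/2})$, where the $\rho_l$ are the class frequencies. This rate is minimax optimal and contains no factor of $K$. A randomized variant reduces the excess marginal coverage to the square of this rate. We also show that order $\log K$ audited labels per class are necessary.

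## 1 Introduction

### 1.1 Background and Motivation

Conformal prediction turns any classifier into prediction sets with guaranteed coverage, provided the calibration and test data are exchangeable (Vovk et al., 2005). Errors in the calibration labels violate this condition and often make the sets too large (Einbinder et al., 2024). When the errors follow a known transition matrix $T$, their effect can be removed by inverting $T$.

Outside privacy applications, however, $T$ is seldom known. What one can often do is verify some of the labels. The verified cases tend to be the easy ones, so they cannot serve as calibration data, but they do carry information about $T$. This paper determines how much of that information is needed.

### 1.2 Main Contributions and Related Work

The closest work is Bortolotti et al. (2025). For known and invertible $T$, their Theorems 2, 4 and 6 place the marginal coverage between $1-\alpha$ and $1-\alpha+\mathcal O(\Lambda\sqrt{\log K/n})$. Here $\Lambda=\|T^{-1}\|_1$ is the largest absolute column sum of $T^{-1}$. The upper bound needs score densities bounded above and below. For unknown $T$ they plug in an estimate, and they leave the corresponding theory open.

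We work with their paired sample of clean and noisy labels. Writing $v=\sum_l\rho_l^2/m_l$, we prove the following.

1. Our algorithm has coverage at least $1-\alpha$ for every $T$ and all sample sizes (Theorem 1). It is given neither $T$ nor a bound on $\Lambda$.
2. For every invertible $T$, the same algorithm has calibration-conditional coverage within $\mathcal O(\Lambda\sqrt{1/n+v})$ of $1-\alpha$ on average (Theorem 2). This needs order $\Lambda^2/\alpha^2$ audited labels per class, up to logarithms, and no density bounds.
3. A randomized variant is also valid for every $T$. Under the same conditions, its excess marginal coverage is $\mathcal O(\Lambda^2(1/n+v)/\alpha)$ (Theorem 3).
4. The rate in item 2 is optimal up to a universal constant (Theorem 4). A threshold rule that is valid for every $T$ needs order $\log K$ audited labels per class to be accurate (Theorem 5).

With balanced classes and $m$ evenly allocated audited labels, $v=1/m$. The cost of not knowing the $K(K-1)$ parameters of $T$ is then of the same order as that of estimating a single mean. This holds even when no column of $T$ can be estimated consistently in total variation.

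Clarkson et al. (2024) and Penso et al. (2025) also assume a known contamination model. The latter obtain a correction free of $K$ for uniform noise. Risk control for non-monotone losses (Angelopoulos, 2026; Aldirawi et al., 2026) needs an observable loss, which in this problem involves $T^{-1}$. Sesia et al. (2025) allow an inverse mixing matrix to be known up to entrywise confidence intervals, which presupposes invertibility. Entrywise estimates of $T$ under structural conditions are given by de Juan et al. (2026). Under label shift, Si et al. (2024) and Li et al. (2026) account for an uncertain confusion matrix. That problem has one linear system to solve, whereas ours has one for every candidate prediction set.

Our construction adapts three existing ideas. Correcting an approximate solution of a linear system with fresh samples goes back to Halton (1962). Penalizing by the discrepancy between two half-samples is due to Bartlett et al. (2002). Lemma A3 is a leave-one-out argument in the spirit of Agarwal et al. (2020) and Pananjady and Wainwright (2021), but it does not rely on the discounting available in their setting.

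## 2 Methods

### 2.1 Problem Statement and Notation

Let $(X_i,Y_i,\tilde Y_i)$, $i\in[n+1]$, be i.i.d., with $n\ge3$ and labels in $[K]$, $K\ge 2$. We observe $(X_i,\tilde Y_i)$ for $i\in[n]$ and wish to predict $Y_{n+1}$ from $X_{n+1}$ at level $\alpha\in(0,1)$. Set $T_{kl}=\mathbb P[\tilde Y=k\mid Y=l]$ and $\rho_l=\mathbb P[Y=l]$.

**Assumption 1.** $\tilde Y$ and $X$ are conditionally independent given $Y$.

**Assumption 2.** For each $l\in[K]$ we observe $m_l$ *audited labels* drawn from column $l$ of $T$. They are independent of each other and of the $n+1$ data points.

The paired sample of Bortolotti et al. (2025, Section 6.1) satisfies Assumption 2 once we condition on its clean labels, whatever the distribution of its features.

Fix a score $\hat s(x,k)\in[0,1]$, with any randomization absorbed into $x$. Define
$$\mathcal C(x,t)=\{k:\hat s(x,k)\le t\},\qquad F(t)=\mathbb P[\hat s(X,Y)\le t].$$
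A *threshold rule* computes $\hat\tau\in[0,1]$ from the calibration data and audited labels, and outputs $\mathcal C(X_{n+1},\hat\tau)$. Its marginal coverage is $\mathbb E F(\hat\tau)$. Its *calibration error* is $\mathbb E|F(\hat\tau)-(1-\alpha)|$, which in particular bounds its excess marginal coverage.

Let $\phi_t(x)\in\{0,1\}^K$ be the indicator vector of $\mathcal C(x,t)$. We write $\|\cdot\|$ for the supremum norm of a vector or of a function of $t$, and $C$ for universal constants. The map $\operatorname{clip}(\cdot\,;c)$ truncates each coordinate to $[-c,c]$. Finally,
$$m_*=\min_l m_l,\quad n_*=\min\{n,m_*\},\quad N=n+\sum_l m_l,\quad L=\log N,\quad v=\sum_l\frac{\rho_l^2}{m_l}.$$

### 2.2 Relevant Technical Background

By Assumption 1, every bounded $\mathbb R^K$-valued function $g$ satisfies
$$\mathbb E[g(X)_{\tilde Y}]=\mathbb E[(T^\top g(X))_Y].\tag{1}$$
If $W=T^{-1}$ is known, then $(W^\top\phi_t(X))_{\tilde Y}$ is unbiased for $F(t)$. This is the loss correction of Patrini et al. (2017), and its sample mean is the estimator used by Bortolotti et al. (2025).

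An informal calculation shows why we do not simply invert an empirical matrix. Let $T$ consist of $2\times2$ blocks with columns $(p,1-p)$ and $(0,1)$, and let $Y$ be uniform on the first labels of the blocks. The set of these labels has coverage one. As $n\to\infty$, its plug-in coverage estimate tends to the average of $p/\hat p_l$ over the blocks. With $m_*$ audited labels per class, a Taylor expansion gives an upward bias of order $1/m_*$. The random error is of order $(Km_*)^{-1/2}$, so the bias dominates when $K\gg m_*$.

### 2.3 A Residual-Corrected Estimate of the Coverage

Fix a number of rounds $J$ with $1\le J\le\lceil L\rceil$. The default is $J=\lceil\log n\rceil$. Set
$$\lambda=\frac{\alpha}{512}\sqrt{\frac{n_*}{L}},\qquad b_{jl}=\Big\lfloor\frac{m_l}{8}\Big(2^{-j}+\frac1J\Big)\Big\rfloor ,$$
and suppose that $\lambda\ge1$.

Since $4\sum_{j\le J} b_{jl}\le m_l$, we can form two disjoint *replicates* of the data. Each has $\lfloor n/2\rfloor$ calibration points. For every $j\in[J]$, each also has a *pilot fold* and a *check fold*, both with $b_{jl}$ audited labels from class $l$.

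Within one replicate, let $\hat T_j$ be the empirical transition matrix of check fold $j$. Let $S_j$ be that of pilot fold $j$, with $1/(2b_{jl})$ added to its $l$-th diagonal entry. The matrix $S_j$ is always invertible: multiplying each column $l$ by $2b_{jl}$ gives an integer matrix congruent to the identity modulo 2.

For $\phi\in\{0,1\}^K$, start from $r_0(\phi)=\phi$ and define
$$h_j(\phi)=\operatorname{clip}\big(S_j^{-\top}r_{j-1}(\phi);\,\lambda4^{1-j}\big),\qquad r_j(\phi)=r_{j-1}(\phi)-\hat T_j^\top h_j(\phi).\tag{2}$$
The pilot fold proposes a solution of $T^\top h=r_{j-1}$. The check fold then gives an unbiased estimate of what remains to be solved.

For replicate $a\in\{1,2\}$, with $i$ ranging over its calibration points, put
$$\hat F_a(t)=\frac1{\lfloor n/2\rfloor}\sum_i\sum_{j=1}^J h_j(\phi_t(X_i))_{\tilde Y_i},\qquad \hat R_a=\max_{i,t}\|r_J(\phi_t(X_i))\|.\tag{3}$$
Whatever $T$ is, the error of $\hat F_a$ is a centered process plus a term with an observable bound.

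**Proposition 1.** *Under Assumptions 1 and 2, if $\lambda\ge1$, there are i.i.d. processes $Z_1,Z_2$ with $\mathbb EZ_a(t)=0$ for all $t$, such that*
$$\|\hat F_a-F-Z_a\|\le\hat R_a,\qquad\|F+Z_a\|\le4\lambda,\qquad\mathbb P[\|Z_a\|>\alpha/8]\le N^{-3}.$$

### 2.4 Adaptive Prediction Sets and Lower Bound on Coverage

**Algorithm 1.**

1. If $\lambda<1$, set $\hat\tau=1$ and go to step 5.
2. Compute (3) on both replicates. Set $\bar F=(\hat F_1+\hat F_2)/2$ and $\hat R=\hat R_1+\hat R_2$.
3. Compute the correction $\hat\delta=\|\hat F_1-\hat F_2\|+2\hat R+1/n$.
4. Let $\hat\tau$ be the smallest $t\in[0,1]$ with $\bar F(t)\ge1-\alpha+\hat\delta$, or $\hat\tau=1$ if there is none.
5. Output $\hat C(X_{n+1})=\mathcal C(X_{n+1},\hat\tau)$.

The minimum in step 4 is attained because $\bar F$ is a right-continuous step function. Recursion (2) is needed for at most $n(K+1)$ vectors, so the running time is polynomial.

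**Theorem 1.** *Under Assumptions 1 and 2, for every transition matrix $T$, invertible or not, Algorithm 1 satisfies $\mathbb P[Y_{n+1}\in\hat C(X_{n+1})]\ge1-\alpha$.*

## 3 Theoretical Upper Bounds on Coverage

### 3.1 Calibration Error

The next assumption is used only to prove tightness. The algorithm does not depend on it.

**Assumption 3.** The score $\hat s(X,Y)$ has no atoms, $T$ is invertible, and $\Lambda=\|T^{-1}\|_1$ satisfies
$$n_*\ge2^{20}\Lambda^2L/\alpha^2,\qquad m_*\ge2^{20}\Lambda^2LJ.$$

Define
$$\varphi=\Lambda\Big(1+\frac{\Lambda L}{\sqrt{m_*}}\Big)\Big(\frac1{\sqrt n}+\sqrt v\Big)+4^{-J}.$$

**Proposition 2.** *Under Assumptions 1–3, for each replicate there is an event $\mathcal E_a$ of probability at least $1-N^{-3}$ on which $\hat R_a\le4^{-J}$. Moreover, $\mathbb E[\|\hat F_a-F\|^2\,\mathbb I_{\mathcal E_a}]\le C\varphi^2$.*

**Theorem 2.** *Under Assumptions 1–3, the calibration error of Algorithm 1 is at most $C\varphi$. In particular, if*
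$$J=\lceil\log n\rceil\quad\text{and}\quad m_*\ge\Lambda^2L^2,\tag{4}$$
*then*
$$0\le\mathbb P[Y_{n+1}\in\hat C(X_{n+1})]-(1-\alpha)\le\mathbb E|F(\hat\tau)-(1-\alpha)|\le C\Lambda\Big(\frac1n+\sum_l\frac{\rho_l^2}{m_l}\Big)^{1/2}.$$

If $m_l=mq_l$ for a probability vector $q$, then $v=(1+\chi^2(\rho\,\|\,q))/m$. Covariate shift therefore affects the rate only through the class frequencies.

If $T$ is known, one can simulate $m_l=n^2$ audited labels. Theorem 2 then gives the rate $\Lambda/\sqrt n$ as soon as $n\ge C\Lambda^2\log(Kn)/\alpha^2$. This is the rate of Bortolotti et al. (2025) without the factor $\sqrt{\log K}$.

### 3.2 A Randomized Variant

Let $\alpha\le1/2$. Suppose we have a second, independent data set with the same sample sizes, as can be arranged by halving the data. If $\lambda<1$, output $[K]$. Otherwise compute $\hat\tau$ from the first data set and $\bar F',\hat R',\hat\delta'$ from the second. With $\zeta_\pm$ denoting positive and negative parts, put
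$$\hat\zeta=\bar F'(\hat\tau)-(1-\alpha)-\frac{\hat\delta'^{\,2}}\alpha-\hat R'-\frac1n,\qquad A(\zeta)=\Big(1+\frac{\zeta_+}{1-\alpha}+\frac{\zeta_-}\alpha\Big)^{-1}.$$
With probability $A(\hat\zeta)$, output $\mathcal C(X_{n+1},\hat\tau)$. Otherwise output $\emptyset$ if $\hat\zeta>0$, and $[K]$ if $\hat\zeta<0$. Call the result $\hat C^{\rm r}(X_{n+1})$.

**Theorem 3.** *Under Assumptions 1 and 2, $\hat C^{\rm r}$ has marginal coverage at least $1-\alpha$ for every $T$. If Assumption 3 and (4) also hold, then*
$$\mathbb P[Y_{n+1}\in\hat C^{\rm r}(X_{n+1})]\le1-\alpha+\frac{C\Lambda^2}{\alpha}\Big(\frac1n+\sum_l\frac{\rho_l^2}{m_l}\Big),$$
*and $\hat C^{\rm r}$ differs from the output of Algorithm 1 with probability at most $C\varphi/\alpha$.*

## 4 Optimality

Marginal coverage can be made exact by an uninformative coin flip. We therefore measure optimality by the calibration error. The first result matches Theorem 2 in its joint dependence on $\Lambda$, $n$, the class frequencies, and the allocation of audited labels.

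**Theorem 4.** *Let $\alpha\le1/4$, $\Lambda\ge8$ and $n_*\ge\Lambda^2/\alpha^2$. Let $\rho^0$ be a positive probability vector with entries at most $3/4$, and put $v_0=\sum_l(\rho^0_l)^2/m_l$. There is a score for which every threshold rule, possibly randomized, satisfies*
$$\sup\,\mathbb E|F(\hat\tau)-(1-\alpha)|\ge\frac{\Lambda}{1024}\Big(\frac1{\sqrt n}+\sqrt{v_0}\Big).$$
*The supremum is over models satisfying Assumptions 1 and 2 with atomless $\hat s(X,Y)$, $\|T^{-1}\|_1\le\Lambda$ and $\rho^0/2\le\rho\le3\rho^0$.*

The second result shows that the number of audited labels per class must grow with $K$, even when $v$ is tiny.

**Theorem 5.** *Let $\epsilon\in(0,1)$, and suppose $\lfloor\alpha K/2\rfloor\,\epsilon^{m_l}\ge1$ for all $l$. There are a score and a model with balanced classes and $T=(1-\epsilon)I+(\epsilon/K)\mathbf 1\mathbf 1^\top$ with the following property. For every $n$, any threshold rule that has coverage at least $1-\alpha$ in all models has calibration error at least $\alpha(1-\alpha)^2/4$ in this one.*

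For this matrix, $\Lambda\le(1+\epsilon)/(1-\epsilon)$. Also $\varphi\le2\Lambda/\sqrt{n_*}+2\Lambda^2L/n_*+4^{-J}$. Hence Theorem 2 reaches any fixed accuracy with $J$ constant and with $n$ and all $m_l$ of order $\log K$. For fixed $\alpha$, $\epsilon$ and small target accuracy, order $\log K$ audited labels per class are thus necessary and sufficient.

## 5 Discussion

Valid and rate-optimal calibration under label noise does not require a known contamination model, or even a consistent estimate of its columns. Three limitations remain.

First, the constants are large and have not been optimized. Algorithm 1 returns all labels until $n_*\ge2^{18}L/\alpha^2$, so our results concern attainable rates and we make no empirical claims. Second, the sharp rate is proved with a squared logarithm of audited labels per class, while Theorem 5 forces only one logarithm. Third, for singular $T$ we prove validity alone. In that case $F$ is generally not identified.

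## Appendix A: Mathematical Proofs

In Sections A.1–A.4 we assume $\lambda\ge1$. Otherwise the coverage is one and Assumption 3 fails. Then $n_*\ge2^{18}L/\alpha^2$ and $J\le2L$, so
$$b_{jl}\ge\frac{m_l}{16\min\{2^j,J\}},\quad\frac1N\le v\le\frac1{m_*},\quad K+1\le N,\quad\frac1n\le\frac\alpha{100},\quad\frac{64\lambda^2}\alpha\le N.$$
The lower bound on $v$ follows from the Cauchy–Schwarz inequality.

Within a replicate, $P_n$ denotes the average over its calibration points. The operator $P$ integrates over a fresh triple $(X,Y,\tilde Y)$ with all data held fixed. We abbreviate $\phi_t=\phi_t(X)$ and put $\xi_j=\hat T_j-T$. For any vector $w$,
$$\|T^\top w\|\le\|w\|,\qquad\|\hat T_j^\top w\|\le\|w\|,\qquad\|\xi_j^\top w\|\le2\|w\|.$$
When $W=T^{-1}$ exists, also $\|W^\top w\|\le\Lambda\|w\|$ and $\Lambda\ge1$. All processes below are right-continuous, so their suprema are measurable.

We use Hoeffding's inequality in the following form. For independent $V_i$ with $|V_i|\le c_i$,
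$$\mathbb P\Big[\big|\textstyle\sum_i(V_i-\mathbb EV_i)\big|>4\big(L\sum_ic_i^2\big)^{1/2}\Big]\le2N^{-8}.\tag{A1}$$

### A.1 Auxiliary Lemmas

**Lemma A1.** *Let $V_i(t)=\nu_i([0,t])$, where the $\nu_i$ are independent random signed measures with total variation at most $c_i$. Then $\mathbb E\|\sum_i(V_i-\mathbb EV_i)\|^2\le16\sum_ic_i^2$.*

*Proof.* By symmetrization, the left side is at most $4\,\mathbb E\|\sum_i\varepsilon_iV_i\|^2$, with independent Rademacher signs $\varepsilon_i$.

Given the measures, draw $U_i$ independently from $|\nu_i|$ normalized to have mass one, omitting zero measures. Let $s_i$ be the total variation of $\nu_i$ times the sign of $\nu_i$ at $U_i$. Then $V_i(t)$ is the conditional mean of $s_i\mathbb I[U_i\le t]$. By Jensen's inequality it suffices to bound $\mathbb E\sup_t(\sum_i\varepsilon_is_i\mathbb I[U_i\le t])^2$. Given all $(U_i,s_i)$, this is a maximum of squared partial sums of independent centered variables. Doob's inequality bounds it by $4\sum_ic_i^2$. ∎

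Call random maps $u_j:\{0,1\}^K\to\mathbb R^K$, $j\in[J]$, *predictable* if each $u_j$ depends only on pilot folds $1,\dots,j$ and check folds $1,\dots,j-1$. For such maps define
$$D[u](t)=\sum_jP\big[(\xi_j^\top u_j(\phi_t))_Y\big].$$

**Lemma A2.**

*(a) If the $u_j$ are predictable and $\|u_j(\phi)\|\le\mu4^{1-j}$ for a constant $\mu$, then $\mathbb ED[u](t)=0$. With probability at least $1-2JN^{-4}$, $\|D[u]\|\le36\mu\sqrt{Lv}$.*

*(b) Let $f_t=f(\phi_t,Y,\tilde Y)$, where the function $f$ is determined by the audited labels and $|f|\le\beta$. With probability at least $1-4N^{-4}$, $\sup_t|(P_n-P)f_t|\le7\beta\sqrt{L/n}$.*

*Proof.* Let $\Pi(t)=\sum_k\mathbb P[\hat s(X,k)\le t]$. The level sets of $\lfloor N^3\Pi(t)\rfloor$ partition $[0,1]$ into at most $KN^3+1\le N^4$ intervals. For $t<t'$ in one such interval $I$, we have $\mathbb P[\phi_t\ne\phi_{t'}]\le\Pi(t')-\Pi(t)<N^{-3}$. Since $\phi_t$ is monotone in $t$,
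$$\mathbb P[\,t\mapsto\phi_t\text{ is not constant on }I\,]\le N^{-3}.\tag{A2}$$

(a) Condition on the folds that determine $u_j$. The $j$-th summand of $D[u](t)$ equals $\sum_l\langle\xi_je_l,\,P[u_j(\phi_t)\mathbb I[Y=l]]\rangle$, where $e_l$ is a coordinate vector. This is a centered sum over the labels of check fold $j$. Before centering, a label from class $l$ contributes at most $\mu4^{1-j}\rho_l/b_{jl}$ in absolute value.

By (A1), the summand is at most $16\cdot2^{j/2}4^{1-j}\mu\sqrt{Lv}$ in absolute value, except with probability $2N^{-8}$. Apply this for every $j$ at one point of each interval. The bounds sum over $j$ to less than $35.1\mu\sqrt{Lv}$. By (A2), moving within an interval changes $D[u]$ by at most $\frac{16}3\mu N^{-3}\le0.9\mu\sqrt{Lv}$.

(b) Condition on the audited labels. Let $f_I^+$ and $f_I^-$ be the pointwise supremum and infimum of $f_t$ over $t\in I$. By (A2), $P(f_I^+-f_I^-)\le2\beta N^{-3}$. Therefore
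$$\sup_t|(P_n-P)f_t|\le\max_{I,\pm}|(P_n-P)f_I^\pm|+2\beta N^{-3}.$$
Apply (A1) to these at most $2N^4$ functions, using $\lfloor n/2\rfloor\ge n/3$ and $4\sqrt3<6.93$. ∎

The next lemma shows that $S_j$ solves any one fixed system accurately, although its columns may be far from those of $T$. Put
$$\eta_j=16\sqrt{\min\{2^j,J\}L/m_*},\qquad\theta_j=8\Lambda\eta_j.$$
Then $4\sqrt{L/b_{jl}}\le\eta_j$ for all $l$, and Assumption 3 gives $\theta_j\le1/4$.

**Lemma A3.** *Under Assumptions 2 and 3, fix $j$ and $r\in\mathbb R^K$, and let $h=S_j^{-\top}r$. With probability at least $1-6N^{-7}$,*
$$\|h\|\le2\Lambda\|r\|,\qquad\|h-W^\top r\|\le\Lambda\theta_j\|r\|,\qquad\|r-\hat T_j^\top h\|\le\theta_j\|r\|.$$

*Proof.* For each $l$, consider the subspace
$$\mathcal V_l=\{w:\text{ for some }c\in\mathbb R,\ \langle S_je_k,w\rangle=c\,r_k\text{ for all }k\ne l\}.$$
It contains $h$, and it is determined by the columns of $S_j$ other than column $l$. Since $S_j$ is invertible, $\mathcal V_l=S_j^{-\top}\operatorname{span}\{r,e_l\}$ has dimension at most two.

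By Auerbach's lemma, $\mathcal V_l$ has a basis of unit vectors in which every $w\in\mathcal V_l$ has coefficients bounded by $\|w\|$. Choose this basis as a function of the other columns, and condition on them. Apply (A1) to the pilot labels of class $l$, once for each basis vector. Except with probability $4N^{-8}$,
$$|\langle(S_j-T)e_l,w\rangle|\le\Big(2\eta_j+\frac1{2b_{jl}}\Big)\|w\|\le3\eta_j\|w\|\quad\text{for all }w\in\mathcal V_l.$$
A union bound over $l$ gives $\|(S_j-T)^\top h\|\le3\eta_j\|h\|$.

Now $h-W^\top r=-W^\top(S_j-T)^\top h$, so $\|h-W^\top r\|\le3\Lambda\eta_j\|h\|\le\|h\|/2$. This yields the first two claims.

The check fold is independent of $h$. By (A1), $\|\xi_j^\top h\|\le\eta_j\|h\|$ except with probability $2KN^{-8}$. Hence $r-\hat T_j^\top h=(S_j-T)^\top h-\xi_j^\top h$ has norm at most $4\eta_j\|h\|\le\theta_j\|r\|$. The total failure probability is at most $6KN^{-8}$. ∎

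### A.2 Lower Bound on Coverage

*Proof of Proposition 1.* Within replicate $a$, define
$$f_t=\sum_jh_j(\phi_t)_{\tilde Y}+r_J(\phi_t)_Y,\qquad Z_a(t)=P_nf_t-F(t).$$
The process $Z_a$ involves the latent clean labels and is used only in the analysis. The two replicates are i.i.d., and so are $Z_1$ and $Z_2$.

By (3), $\|\hat F_a-F-Z_a\|\le\hat R_a$. Clipping gives $\sum_j\|h_j\|\le4\lambda/3$ and $\|r_J\|\le1+4\lambda/3$, so $|f_t|\le4\lambda$.

Summing (2) over $j$ gives
$$\phi=T^\top\sum_jh_j(\phi)+\sum_j\xi_j^\top h_j(\phi)+r_J(\phi).\tag{A3}$$
By (1) and (A3), $Pf_t=F(t)-D[h](t)$. Thus $Z_a(t)=(P_n-P)f_t-D[h](t)$.

The $h_j$ are predictable, so both terms have mean zero. By Lemma A2, except with probability $(4+2J)N^{-4}\le N^{-3}$,
$$\|Z_a\|\le28\lambda\sqrt{L/n}+36\lambda\sqrt{Lv}\le64\lambda\sqrt{L/n_*}=\alpha/8.\qquad∎$$

*Proof of Theorem 1.* Let $U=\|Z_1-Z_2\|$ and $\bar Z=(Z_1+Z_2)/2$. Proposition 1 gives $\hat\delta\ge U+\hat R+1/n$ and $\|\bar F-F\|\le\|\bar Z\|+\hat R$. Either $\bar F(\hat\tau)\ge1-\alpha+\hat\delta$ or $F(\hat\tau)=1$. In both cases,
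$$F(\hat\tau)\ge1-\alpha+\min\{\alpha,\,U+1/n\}-\|\bar Z\|.\tag{A4}$$

The process $Z_2$ is centered and independent of $Z_1$. Jensen's inequality therefore gives $\mathbb E\|\bar Z\|\le\mathbb E\|Z_1\|\le\mathbb EU$.

We always have $U\le8\lambda\le N$, and $U\le\alpha/4$ except with probability $2N^{-3}$. Hence $\mathbb E(U+1/n-\alpha)_+\le2N^{-2}\le1/n$. This means $\mathbb E\min\{\alpha,U+1/n\}\ge\mathbb EU$. Taking expectations in (A4) completes the proof. ∎

### A.3 Upper Bound on the Calibration Error

*Proof of Proposition 2.*

**Step 1: the residuals contract.** Call $\phi\in\{0,1\}^K$ *good* if the conclusion of Lemma A3 holds in every round $j$ with $r=r_{j-1}(\phi)$. This vector is independent of the folds of round $j$. Each fixed $\phi$ is therefore good except with probability $6JN^{-7}$.

Assumption 3 gives $\lambda\ge2\Lambda$. By induction on $j$, if $\phi$ is good then no clipping occurs in (2) and $\|r_j(\phi)\|\le\theta_1\cdots\theta_j\le4^{-j}$.

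Put $\mu=8\Lambda\theta_1\le2\Lambda$, and define the predictable maps
$$d_1(\phi)=\operatorname{clip}(h_1(\phi)-W^\top\phi;\,\mu),\qquad d_j(\phi)=\operatorname{clip}(h_j(\phi);\,\mu4^{1-j})\quad(j\ge2).$$
For good $\phi$ this clipping is also inactive. Indeed, $\|h_1-W^\top\phi\|\le\Lambda\theta_1$, and $\|h_j\|\le2\Lambda\theta_14^{2-j}=\mu4^{1-j}$ for $j\ge2$.

**Step 2: the event $\mathcal E_a$.** Let $\mathcal B$ be the set of $x$ such that $\phi_t(x)$ fails to be good for some $t$. Each $x$ generates at most $K+1\le N$ vectors, so $\mathbb E\,P[X\in\mathcal B]\le6JN^{-6}$. Let $\mathcal E_a$ be the event that:

- no calibration point of the replicate lies in $\mathcal B$;
- $P[X\in\mathcal B]\le1/N$;
- the bound of Lemma A2(a) holds for $d$;
- the bound of Lemma A2(b) holds for $f^1_t=\sum_jd_j(\phi_t)_{\tilde Y}$, with $\beta=4\mu/3$.

By a union bound and Markov's inequality, $\mathbb P[\mathcal E_a^c]\le12JN^{-5}+(2J+4)N^{-4}\le N^{-3}$. On $\mathcal E_a$ we have $\hat R_a\le4^{-J}$.

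**Step 3: linearization.** Define
$$f^0_t=(W^\top\phi_t)_{\tilde Y},\qquad H(t)=P[(\xi_1^\top W^\top\phi_t)_Y].$$
By (1), $Pf_t^0=F(t)$. On $\mathcal E_a$, we have $\hat F_a(t)=P_nf^0_t+P_nf^1_t$.

Consider the vector
$$T^\top\sum_jd_j(\phi)+\xi_1^\top W^\top\phi+\sum_j\xi_j^\top d_j(\phi).$$
For good $\phi$ it equals $-r_J(\phi)$, by (A3). For every $\phi$ its norm is at most $4\mu+2\Lambda\le10\Lambda$. Evaluate it at $\phi_t$, take coordinate $Y$, and apply $P$ and (1). On $\mathcal E_a$ this gives
$$|Pf^1_t+H(t)+D[d](t)|\le4^{-J}+10\Lambda/N.$$
Consequently, on $\mathcal E_a$,
$$\|\hat F_a-F\|\le\sup_t|(P_n-P)f^0_t|+\|H\|+36\mu\sqrt L\Big(\frac1{\sqrt n}+\sqrt v\Big)+4^{-J}+\frac{10\Lambda}N.\tag{A5}$$
Since $\mu\sqrt L\le C\Lambda^2L/\sqrt{m_*}$, the last three terms are at most $C\varphi$.

**Step 4: the linear terms.** The function $t\mapsto f_t^0=\sum_kW_{k\tilde Y}\mathbb I[\hat s(X,k)\le t]$ is the distribution function of a signed measure with total variation at most $\Lambda$. Lemma A1 gives $\mathbb E\sup_t|(P_n-P)f^0_t|^2\le48\Lambda^2/n$.

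Similarly, $H$ is a centered sum over the first check fold. An audited label $y$ from class $l$ contributes the function
$$t\mapsto b_{1l}^{-1}\sum_kW_{ky}\,\mathbb P[\hat s(X,k)\le t,\,Y=l],$$
whose measure has total variation at most $\Lambda\rho_l/b_{1l}$. Lemma A1 gives $\mathbb E\|H\|^2\le16\Lambda^2\sum_l\rho_l^2/b_{1l}\le512\Lambda^2v$. Squaring (A5) and taking expectations completes the proof. ∎

*Proof of Theorem 2.* Let $\Psi=\max_a\|\hat F_a-F\|$. The definition of $\hat\tau$ gives $F(\hat\tau)\ge1-\alpha-\Psi$.

For $t<\hat\tau$ we have $F(t)<1-\alpha+\hat\delta+\Psi$. The clean score has no atoms, so $F$ is continuous and $F(0)=0$. Hence $F(\hat\tau)\le1-\alpha+\hat\delta+\Psi$.

On $\mathcal E_1\cap\mathcal E_2$ it follows that
$$|F(\hat\tau)-(1-\alpha)|\le3\Psi+4^{1-J}+1/n.$$
The complement has probability at most $2N^{-3}$, and there the error is at most one. Proposition 2 now gives the bound $C\varphi$. Under (4), $\varphi\le3\Lambda(n^{-1/2}+\sqrt v)$. ∎

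### A.4 The Randomized Variant

*Proof of Theorem 3.* Condition on the first data set, and let $z=F(\hat\tau)-(1-\alpha)$. Given $\hat\zeta=\zeta$, the coverage is $A(\zeta)F(\hat\tau)$ if $\zeta\ge0$, and $1-A(\zeta)(1-F(\hat\tau))$ if $\zeta<0$. In both cases it equals $1-\alpha+\Gamma(\zeta)$, where
$$\Gamma(\zeta)=A(\zeta)(z-\zeta).$$
The two expressions for the coverage show that $\Gamma$ is non-increasing.

The function $1/A$ is at least one and is $(1/\alpha)$-Lipschitz. Thus $|A(z+d)-A(z)|\le A(z)|d|/\alpha$, and
$$|\Gamma(z+d)+A(z)d|\le A(z)d^2/\alpha\qquad\text{for all }d\in\mathbb R.\tag{A6}$$

Let $Z_1',Z_2'$ be the processes of Proposition 1 for the second data set. Let $M$ be their average at $\hat\tau$, and $V$ their difference at $\hat\tau$. Then $\mathbb EM=0$ and $\mathbb EM^2=\mathbb EV^2/4$.

**Lower bound.** Put $B=\min\{\alpha/4,\,V^2/\alpha+1/n\}$. Since $\hat\delta'\ge|V|$, we have $\hat\zeta\le z+M-B$. By monotonicity and (A6),
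$$\mathbb E\Gamma(\hat\zeta)\ge A(z)\,\mathbb E\Big[B-M-\frac{2B^2+2M^2}\alpha\Big]\ge\frac{A(z)}2\,\mathbb E\Big[B-\frac{V^2}\alpha\Big].$$
Except with probability $2N^{-3}$, we have $|V|\le\alpha/4$ and hence $B-V^2/\alpha=1/n$. In all cases $B-V^2/\alpha\ge-64\lambda^2/\alpha\ge-N$. The last expectation is therefore nonnegative.

**Upper bound.** Let $\mathcal E$ be the event that, for both replicates of the second data set, $\|Z_a'\|\le\alpha/8$ and the event of Proposition 2 holds. Then $\mathbb P[\mathcal E^c]\le4N^{-3}$.

Put $\Psi'=\max_a\|\hat F_a'-F\|$ and $d=\hat\zeta-z$. On $\mathcal E$ we have $\hat R'\le2/n$ and $\hat\delta'\le2\Psi'+5/n\le\alpha$. Therefore
$$|d|\le3\Psi'+8/n,\qquad-d\le-M+\hat\delta'^{\,2}/\alpha+4/n.$$
By (A6), $\Gamma(\hat\zeta)\le-A(z)M+C(\Psi'^{\,2}/\alpha+1/n)$ on $\mathcal E$.

Always $\Gamma\le1$ and $|M|\le N$. Since $M$ is centered, $|\mathbb E[M\mathbb I_{\mathcal E}]|\le4N^{-2}$. Proposition 2 then gives
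$$\mathbb E\Gamma(\hat\zeta)\le C(\varphi^2/\alpha+1/n)\le C\Lambda^2(1/n+v)/\alpha.$$

Finally, $1-A(\hat\zeta)\le(|z|+|d|)/\alpha$. Averaging over both data sets, with Theorem 2 and the bound on $|d|$ on $\mathcal E$, proves the last claim. ∎

### A.5 Optimality

*Proof of Theorem 4.*

**The models.** Since $\max_l\rho_l^0\le3/4$, there are signs $\sigma_l\in\{\pm1\}$ that split the labels into two groups, each of $\rho^0$-mass in $[1/4,3/4]$. Rescale $\rho^0$ within each group to give that group mass $1/2$, and call the result $u$. Then $\frac23\rho^0\le u\le2\rho^0$. Put $w_l=\sigma_lu_l$, so that $\sum_lw_l=0$ and $\sum_l|w_l|=1$.

Let $X=(G,U)$, where $G$ is a uniform sign and $U$ is uniform on $[0,1]$, independent of $(G,Y)$. Set $\hat s(X,k)=U/2$ if $\sigma_k=G$, and $\hat s(X,k)=(1+U)/2$ otherwise.

Given $G=g$, let $Y$ have law $\pi(g)=u+\vartheta_gw$, where $|\vartheta_g|\le1$. Then $F(t)=2pt$ on $[0,1/2]$, with $p=\frac12+(\vartheta_+-\vartheta_-)/4$. Let $\pi^0$ correspond to $\vartheta_g=g(1-2\alpha)$, for which $p=1-\alpha$.

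Let $\kappa=4/\Lambda\le1/2$ and $T^0=\kappa I+(1-\kappa)u\mathbf 1^\top$. Then $T^0u=u$, $T^0w=\kappa w$ and $T^0_{kl}\ge u_k/2$. Its inverse is $\kappa^{-1}(I-(1-\kappa)u\mathbf 1^\top)$, which has norm at most $\Lambda/2$.

**Two-point reduction.** Suppose two models have $p=1-\alpha$ and $p=1-\alpha+\Delta$, with $0<\Delta\le\alpha$. Their distribution functions satisfy
$$|F_0(t)-(1-\alpha)|+|F_1(t)-(1-\alpha)|\ge\Delta/2\quad\text{for all }t.$$
For $t<1/4$ use $F_0(t)\le(1-\alpha)/2$. For $t\in[1/4,1/2]$ use $F_1(t)-F_0(t)=2\Delta t$. For $t>1/2$ use $F_1(t)\ge1-\alpha+\Delta$.

Suppose also that the Kullback–Leibler divergence between the laws of the observations is at most $1/8$. By Pinsker's inequality their total variation distance is at most $1/4$. Every rule then has calibration error at least $3\Delta/16$ in one of the two models.

**The calibration term.** Let $\Delta=1/(8\kappa\sqrt n)=\Lambda/(32\sqrt n)\le\alpha/32$. Compare $(\pi^0,T^0)$ with the model that has the same matrix and $\vartheta_g=g(1-2\alpha+2\Delta)$.

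The audited labels have the same law in both models. Given $G$, the two laws of $\tilde Y$ are bounded below by $u/2$ and differ by $\pm2\kappa\Delta w$. Their $\chi^2$-divergence is at most $8\kappa^2\Delta^2=1/(8n)$, so the reduction applies.

**The audit term.** Let $v_u=\sum_lu_l^2/m_l\ge\frac49v_0$, and put $\gamma_l=w_l/(4m_l\sqrt{v_u})$. Then $|\gamma_l|\le1/(4\sqrt{m_l})\le\alpha\kappa/16$. Define
$$Q=I+\kappa^{-1}w\gamma^\top,\qquad T^1=T^0Q=T^0+w\gamma^\top,\qquad\pi^1(g)=Q\pi^0(g).$$
The matrix $T^1$ is stochastic, and $\|Q-I\|_1\le\alpha/16$ gives $\|(T^1)^{-1}\|_1\le\Lambda$. Passing from $\pi^0$ to $\pi^1$ changes each $\vartheta_g$ by $\kappa^{-1}\gamma^\top\pi^0(g)$, which is at most $\alpha/16$ in absolute value. So $\pi^1$ is a valid model, with class frequencies between $\rho^0/2$ and $3\rho^0$.

Compare $(\pi^0,T^1)$ with $(\pi^1,T^0)$. The calibration data have the same law, because $T^1\pi^0=T^0\pi^1$. The divergence between the laws of the audited labels is at most
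$$\sum_lm_l\sum_k\frac{\gamma_l^2w_k^2}{T^0_{kl}}\le2\sum_lm_l\gamma_l^2=\frac18.$$
The two values of $p$ differ by
$$\Delta=\frac{(1-2\alpha)\,\gamma^\top w}{2\kappa}=\frac{(1-2\alpha)\Lambda\sqrt{v_u}}{32}\ge\frac{\Lambda\sqrt{v_0}}{96}.$$

Together, the two comparisons give the lower bound $\frac{\Lambda}{512}\max\{n^{-1/2},\sqrt{v_0}\}$, which implies the claim. ∎

*Proof of Theorem 5.* Let $X$ be uniform on $[0,1]$, and let $\hat s(x,k)=(k-1+x)/K$. Under $\mathbb P_0$, let $Y$ be uniform on $[K]$ and independent of $X$, with the stated matrix $T$. Then $F(t)=t$.

Let $\mathcal S$ consist of the $\lfloor\alpha K/2\rfloor$ largest labels. For $l\in\mathcal S$, define $\mathbb P_l$ by setting $Y\equiv l$ and replacing column $l$ of $T$ with the uniform distribution. In all of these models $\tilde Y$ is uniform and independent of $X$, so the calibration data have the same law.

The likelihood ratio $\ell_l$ of the observations under $\mathbb P_l$ relative to $\mathbb P_0$ therefore depends only on the audited labels of class $l$. It is at most $\epsilon^{-m_l}\le|\mathcal S|$. Under $\mathbb P_0$ these ratios are independent with mean one, so their average $\bar\ell$ satisfies $\mathbb E_0\bar\ell^{\,2}\le2$.

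Under $\mathbb P_l$, covering the test label requires $\hat\tau\ge(l-1)/K\ge1-\alpha/2$. Validity thus implies that the event $\mathcal A=\{\hat\tau\ge1-\alpha/2\}$ has probability at least $1-\alpha$ under every $\mathbb P_l$. By the Cauchy–Schwarz inequality,
$$(1-\alpha)^2\le\big(\mathbb E_0[\bar\ell\,\mathbb I_{\mathcal A}]\big)^2\le2\,\mathbb P_0[\mathcal A].$$
Under $\mathbb P_0$, we have $F(\hat\tau)-(1-\alpha)\ge\alpha/2$ on $\mathcal A$. The calibration error is therefore at least $\alpha(1-\alpha)^2/4$. ∎
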